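# Fitting a Touchstone Class without Losing Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of learning a distribution that is accurate on an arbitrary class of tasks and has as much entropy as the source of the data. When the variables are split recursively in two, the cost is governed by the information shared across the splits on a single branch. If every split of a balanced hierarchy carries logarithmic information, polynomially many data points and time $n^{O(\log n)}$ suffice, and a lower bound shows that this exponent is right. If the source lies in the exponential family of the tasks, and its prefixes and suffixes share logarithmic information, it can be learned in $L_1$ in polynomial time.

## 1 Introduction

A distribution on many variables can rarely be estimated in full. Shawe-Taylor and Dolia [15] proposed to judge an estimate by the expectations it assigns to tasks drawn from a *touchstone class*, and proved that fitting a small sample of tasks is enough. Their general theorem assumes an algorithm that does the fitting.

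Fitting alone is easy, since replaying the data passes most tasks. A useful density must also spread its mass as widely as the source does. This is encouraged by the norm penalty in [15] and by the entropy objective in maximum entropy estimation [3]. We therefore ask for an estimate that is accurate on the tasks and has, up to $\epsilon$, at least the entropy of the source. The difficulty is now computational. A task might test whether a string is valid, and the model must then produce as rich a variety of valid strings as the source, having seen only a few.

Our main result is an algorithm for every source and every touchstone class, with the tasks available only as black boxes. Split the $n$ variables recursively in two, to depth $D$. Record at each split the information shared by the two halves, and let $\Gamma$ be the largest total along a branch.

- A sampler with touchstone error $\epsilon$ and entropy loss $\epsilon$ can be learned and run in time $e^{O(\Gamma)}(n/\epsilon)^{O(D)}$, for a fixed alphabet and confidence. The number of data points is exponential only in the information at a single split (Theorem 14).
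- In the worst case, every learner needs $\Omega(e^{\Gamma})$ data points and task evaluations in total (Theorem 16). For balanced splits of logarithmic information the complexity is therefore $n^{\Theta(\log n)}$.
- Suppose that the source is a Gibbs distribution of finitely many tasks, with unknown weights, and that each prefix shares logarithmic information with the remaining suffix. Then a normalised density that is accurate in $L_1$ can be learned in polynomial time (Theorem 15).

The method generates a population of left halves and a population of right halves, and pairs them by an entropy-regularised matching. We start from populations of real data and replace their members one at a time. Each replacement is a smaller instance of the same problem, and the errors only add.

We end this section by comparing the results with earlier work.

The maximum entropy algorithms of Dudík, Phillips and Schapire [3] need expectations under a Gibbs distribution. Singh and Vishnoi [16] show that computing maximum entropy distributions is essentially equivalent to counting. We avoid this obstacle because our target is the entropy of the source, from which we have samples.

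The closest general result is due to Trevisan, Tulsiani and Vadhan [17]. They simulate a distribution, relative to arbitrary tests, by one of the same min-entropy, at a sampling cost exponential in the entropy deficiency. Density relative to a known distribution is also the assumption in recent work on adaptive queries [6]. The deficiency is at least the sum of the mutual informations over *all* splits, which is linear in $n$ even for a Markov chain. Our exponent sums over one branch, using a Rényi version of information. We know of no earlier subexponential algorithm for this problem on sources of logarithmic information. Our lower bound adapts the use of unforgeable tags by Dwork et al. [5].

Hidden Markov models are a small part of our class. Learning them in $L_1$ from samples is as hard as learning parity with noise [11], but becomes tractable with conditional queries [7, 10]. We use neither such queries nor low rank. Koehler, Lee and Vuong [8] use data to initialise Markov chain samplers, under a spectral condition that we do not need.

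Several ingredients are borrowed. Populations are merged along a tree in divide-and-conquer sequential Monte Carlo [9], which needs an explicit target at every node. Regularised matching is entropic optimal transport [2], and Lemma 11 uses the rounding idea of [1]. Completing a partial solution with random data is known as random playout [13]. The objective in Section 4 is that of inverse optimal transport [4], and is related to contrastive prediction [12].

## 2 Learning model

The source $p$ is a distribution on $\Sigma^n$, where $|\Sigma|=d\ge2$ and $n\ge 2$. Its marginal on a set $J$ of coordinates is $p_J$. Entropy $H$ and mutual information $I$ are in nats, and $\epsilon,\delta\in(0,1)$.

**Definition 1** *A* touchstone class *[15] is a set $\mathcal F$ of tasks $f:\Sigma^n\to[0,1]$ together with a distribution $P_{\mathcal F}$ on it. The error of an estimate $\hat p$ is*
$$\mathrm{err}(\hat p)=\mathbb E_{f\sim P_{\mathcal F}}\big|\mathbb E_p[f]-\mathbb E_{\hat p}[f]\big|.$$

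**Definition 2** *We call $\hat p$ a* faithful $\epsilon$-approximation *of $p$ if $\mathrm{err}(\hat p)\le\epsilon$ and $H(\hat p)\ge H(p)-\epsilon$.*

A learner receives $m_x$ independent points from $p$ and $m_f$ independent tasks from $P_{\mathcal F}$. It returns a sampler, which may store the points and evaluate the tasks. The estimate $\hat p$ is the law of the sampler's output *with the data and tasks held fixed*. Replaying the data thus gives entropy at most $\ln m_x$. We charge unit time for a task evaluation, a table lookup, a random number, or an arithmetic operation, including $\exp$ and $\ln$.

**Definition 3** *Let $\mu$ be a distribution on pairs with marginals $\mu'$ and $\mu''$, and put $K(u,v)=\mu(u,v)/(\mu'(u)\mu''(v))$. The* information *of $\mu$ is*
$$\iota(\mu)=2\ln\mathbb E_\mu\big[\sqrt K\big].$$
*A* hierarchy *is a binary tree whose leaves are the coordinates. We identify a node with its block $J$ of leaves and write $D$ for the depth of the tree. At an internal node with children $J'$ and $J''$ we regard $p_J$ as a distribution on pairs. Given numbers $R_J$ with $\iota(p_J)\le\ln R_J$, we set*
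$$R=\max_J R_J,\qquad \Gamma=\max_{1\le i\le n}\ \sum_{\text{internal }J\ni i}\ln R_J .$$

The information is the Rényi divergence of order $3/2$ from the product of the marginals. The learner is given the hierarchy and the bounds $R_J$, and knows nothing else about $p$.

**Lemma 4** *We have $\iota(\mu)\le\ln r$ if (a) $\mu\le r\,\nu'\otimes\nu''$ for some distributions $\nu',\nu''$, or (b) the matrix $\mu(u,v)$ has rank at most $r$.*

**Proof:** In case (a), $K\le r(\nu'/\mu')(\nu''/\mu'')$. Each ratio has mean at most 1 under $\mu$, so Cauchy–Schwarz gives $\mathbb E_\mu\sqrt K\le\sqrt r$. In case (b), $\mathbb E_\mu K$ is the squared Frobenius norm of the matrix $\mu(u,v)/\sqrt{\mu'(u)\mu''(v)}$. This matrix represents a conditional expectation, so its singular values are at most 1. Hence $\mathbb E_\mu K\le r$, and Jensen's inequality applies. □

Both conditions survive when coordinates on either side are summed out.

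**Example 5** *Repeatedly halve the interval $\{1,\dots,n\}$, so that $D=\lceil\log_2n\rceil$. For a hidden Markov model with $r$ states we may take $R_J=r$, whatever its parameters. The same holds for a mixture of $r$ product distributions, such as a discretised Gaussian support vector density from [15].*

**Example 6** *Let $p(x)\propto\exp\sum_A\phi_A(x_A)$, with unknown interactions of any order. Suppose that the terms straddling any one cut of the line have total supremum norm at most $w$. Then we may take $R_J=e^{2w}$. Pair interactions decaying as $|i-j|^{-2}$ give $w=O(\log n)$. Even for constant $w$, this class contains sources of exponential rank.*

**Example 7** *For a Markov random field on a square grid, bisect horizontally and vertically in turn. A rectangle depends on the outside only through its boundary, so Lemma 4(b) gives $\Gamma=O(\sqrt n\ln d)$.*

## 3 Analysis Framework

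We first treat a single real function $g$ and aim to match the source in the value of $\mathbb E[g]+H$. The touchstone problem will follow. Write $\mathrm{osc}(g)=\max g-\min g$ and
$$S=\big(n\ln d+\ln(1/\delta)+2\big)/\epsilon .$$
We quote Hoeffding's inequality and its standard maximal form.

**Theorem 8** *Let each of $Z_1,\dots,Z_M$ be an average of $m$ independent variables, each confined to an interval of length $\ell$. Then*
$$P\{Z_1-\mathbb EZ_1\ge t\}\le e^{-2mt^2/\ell^2},\qquad \mathbb E\max_j(Z_j-\mathbb EZ_j)\le\ell\sqrt{\frac{\ln M}{2m}} .$$

**Definition 9** *A* generator *for a block $J$ is a randomised procedure with stored data. Given black-box access to $g:\Sigma^J\to\mathbb R$, it returns a string $X\in\Sigma^J$ and a number $h$. It is* honest *if $\mathbb E[h]\le H(X)$ for every $g$ and all data. It has* slack $\alpha$ on $g$ *if*
$$\mathbb E[g(X)+h]\ \ge\ \mathbb E_{p_J}[g]+H(p_J)-\alpha .$$
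*Here $H(X)$ and the expectations involving $X$ or $h$ refer to the internal coins, with the data fixed.*

The first step turns generators of single strings into a generator of populations. Let $J_1,\dots,J_k$ be blocks, possibly repeated, each with an honest generator. Let $G(y_1,\dots,y_k)$ be a fixed function of strings $y_i\in\Sigma^{J_i}$ that changes by at most $B$ when one argument changes. Store a table of independent entries $Y_i^l\sim p_{J_i}$, for $i\le k$ and $l\le m$, each cut from its own data point.

**Procedure Replace.** For $i=1,\dots,k$, draw $l_1,\dots,l_s$ independently and uniformly from $\{1,\dots,m\}$. Obtain $(y_i,h_i)$ by running the generator for $J_i$, with fresh coins, on
$$g_i(y)=\frac1s\sum_{a=1}^sG\big(y_1,\dots,y_{i-1},\,y,\,Y^{l_a}_{i+1},\dots,Y^{l_a}_k\big).$$

We have $\mathrm{osc}(g_i)\le B$. By honesty, and because conditioning on the indices can only reduce entropy,
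$$\mathbb E[h_i]\le H(y_i\mid y_1,\dots,y_{i-1}).\tag{1}$$

**Lemma 10** *Let $\eta>0$, $s\ge4B^2n\ln d/\eta^2$ and $C=kd^{nk}m^s$. Suppose that the generators' data are independent of the table. Suppose also that, for each fixed $g$ with $\mathrm{osc}(g)\le B$, the generator for $J_i$ has slack $\alpha_i$ on $g$ except with probability $\delta'$ over its data. Then, except with probability $C(\delta'+e^{-m\eta^2/(2B^2)})$ over all the data,*
$$\mathbb E\Big[G(y_1,\dots,y_k)+\sum_ih_i\Big]\ \ge\ \bar G+\sum_i\big(H(p_{J_i})-\alpha_i-3\eta\big),$$
*where $\bar G$ is the mean of $G$ under $p_{J_1}\otimes\dots\otimes p_{J_k}$.*

**Proof:** Let $G_i(y_1,\dots,y_i)$ be the average over all $l\le m$ of $G(y_1,\dots,y_i,Y^l_{i+1},\dots,Y^l_k)$, so that $G_k=G$. We require that $G_0\ge\bar G-k\eta$ and that, for every $i$ and every choice of $y_{<i}=(y_1,\dots,y_{i-1})$,
$$\mathbb E_{y\sim p_{J_i}}\big[G_i(y_{<i},y)\big]\ \ge\ G_{i-1}(y_{<i})-\eta .\tag{2}$$
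The difference of the two averages in (2) is an average of $m$ independent mean-zero terms in $[-B,B]$. The terms of $G_0$ lie in an interval of length $kB$. There are at most $C$ requirements, and by Theorem 8 each fails with probability at most $e^{-m\eta^2/(2B^2)}$.

Given the table, $g_i$ is determined by $i$, $y_{<i}$ and $l_1,\dots,l_s$. This leaves at most $C$ possible functions. Except with probability $C\delta'$, the generators have the stated slack on all of them. Fix data for which all these events hold.

Condition on $y_{<i}$ and put $e=g_i-G_i(y_{<i},\cdot)$. Each difference $e(y)-e(y')$ is a centred average of $s$ independent terms from $[-B,B]$. There are at most $d^{2n}$ such differences, so
$$\mathbb E\,\mathrm{osc}(e)\le2B\sqrt{n\ln d/s}\le\eta .$$
Substituting $G_i(y_{<i},\cdot)$ for $g_i$ on both sides of the slack inequality costs at most $\mathrm{osc}(e)$. With (2) this gives
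$$\mathbb E\big[G_i(y_{\le i})+h_i\mid y_{<i}\big]\ \ge\ G_{i-1}(y_{<i})+H(p_{J_i})-\alpha_i-2\eta .$$
Take expectations, sum over $i$, and use the bound on $G_0$. □

The second step joins two populations. Write $\mathrm{av}$ for the average of the entries of an $N\times N$ matrix. Let $\mathcal W$ be the set of nonnegative $N\times N$ matrices in which every row and every column has average 1. For lists $\mathbf u,\mathbf v$ of $N$ strings each, define
$$\Psi_g(W;\mathbf u,\mathbf v)=\mathrm{av}\big[W_{ij}\,g(u_i,v_j)-W_{ij}\ln W_{ij}\big],\qquad \Phi_g(\mathbf u,\mathbf v)=\max_{W\in\mathcal W}\Psi_g(W;\mathbf u,\mathbf v).$$
This is a concave maximisation over a polytope. Standard convex optimisation finds a feasible point within $\theta$ of the optimum in time polynomial in $N$, $\mathrm{osc}(g)$ and $1/\theta$.

The next lemma shows that unrelated halves can be matched about as well as true pairs.

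**Lemma 11** *Let $\mu$ have $\iota(\mu)\le\ln R$ and mutual information $I_\mu$, and put $\rho=2(R/N)^{1/4}$. Draw $U_1,\dots,U_N\sim\mu'$ and $V_1,\dots,V_N\sim\mu''$ independently, and let $K_{ij}=K(U_i,V_j)$. There is $W^0\in\mathcal W$, depending on these draws, such that $\mathbb E\,\mathrm{av}|W^0-K|\le2\rho$ and, for every $g$ with $\mathrm{osc}(g)\le B$,*
$$\mathbb E\,\Psi_g(W^0;\mathbf U,\mathbf V)\ \ge\ \mathbb E_\mu[g]-I_\mu-(B+3+2\ln N)\rho .$$

**Proof:** Put $L=\sqrt{RN}$ and $K'=K\cdot1[K\le L]$. Markov's inequality and $\mathbb EK_{ij}=1$ give
$$\mathbb E[K_{ij}-K'_{ij}]=\mu\{K>L\}\le\sqrt{R/L}=\frac\rho2,\qquad \sqrt{\mathbb E[K_{ij}'^2]/N}\le\sqrt{L/N}=\frac\rho2.\tag{3}$$
Let $r_i$ and $c_j$ be the row and column averages of $K'$. Given $U_i$, the variable $r_i$ is an average of $N$ independent terms of mean at most 1. Hence
$$\mathbb E(r_i-1)_+\le\tfrac12\mathbb E\big|r_i-\mathbb E[r_i\mid U_i]\big|\le\rho/4,$$
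and the same holds for $c_j$.

The matrix $A_{ij}=K'_{ij}/\max(1,r_i,c_j)$ has row and column averages at most 1, and
$$\mathrm{av}(K'-A)\le\frac1N\sum_i(r_i-1)_++\frac1N\sum_j(c_j-1)_+ .$$
Thus $A\le K$ and $\mathbb E\,\mathrm{av}(K-A)\le\rho$.

Let $a_i$ and $b_j$ be the amounts by which the row and column averages of $A$ fall short of 1. Both lists have mean $t=1-\mathrm{av}A$. Set $W^0_{ij}=A_{ij}+a_ib_j/t$, or $W^0=A$ if $t=0$. Then $W^0\in\mathcal W$ and $\mathrm{av}(W^0-A)=t$. Since $\mathbb Et=\mathbb E\,\mathrm{av}(K-A)\le\rho$, the first claim follows.

For the second, shift $g$ into $[0,B]$. As $W^0\ge A$,
$$\mathbb E\,\mathrm{av}[W^0g]\ge\mathbb E\,\mathrm{av}[Kg]-B\rho=\mathbb E_\mu[g]-B\rho .$$
Let $\varphi(w)=w\ln w$. For $0\le w\le N$ and $z\ge0$ we have
$$\varphi(w)-\varphi(z)\le(1+\ln N)|w-z|+1/N .$$
When $w\ge z$ this follows from $\varphi'\le1+\ln N$ on $(0,N]$. When $w<z$, superadditivity of $\varphi$ bounds the left side by $-\varphi(z-w)$, and $-\varphi(x)\le x\ln N+1/N$ for all $x\ge0$. The entries of $W^0$ are at most $N$, and $\mathbb E\varphi(K_{ij})=I_\mu$. Therefore
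$$\mathbb E\,\mathrm{av}\,\varphi(W^0)\le I_\mu+2\rho(1+\ln N)+1/N .$$
Since $1/N\le\rho$, the result follows. □

A matching may exploit accidents of the particular populations. The regulariser accounts for all the entropy lost in this way.

**Lemma 12** *Let $\mathbf u,\mathbf v$ be random lists with any joint law, and let $W\in\mathcal W$ be a function of them. Given the lists, choose $(\mathsf i,\mathsf j)=(i,j)$ with probability $W_{ij}/N^2$. Then*
$$H(u_{\mathsf i},v_{\mathsf j})\ \ge\ \frac1NH(\mathbf u,\mathbf v)-\mathbb E\,\mathrm{av}[W\ln W].$$

**Proof:** Each of $\mathsf i$ and $\mathsf j$, taken alone, is uniform and independent of the lists. Hence
$$H(u_{\mathsf i})\ge H(u_{\mathsf i}\mid\mathsf i)=\frac1N\sum_iH(u_i)\ge \frac1NH(\mathbf u),$$
and in the same way $H(v_{\mathsf j}\mid\mathbf u)\ge H(\mathbf v\mid\mathbf u)/N$. Next,
$$H(v_{\mathsf j}\mid u_{\mathsf i})\ge H(v_{\mathsf j}\mid\mathbf u,\mathsf i)=H(v_{\mathsf j}\mid\mathbf u)-I(v_{\mathsf j};\mathsf i\mid\mathbf u).$$
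Finally,
$$I(v_{\mathsf j};\mathsf i\mid\mathbf u)\le I(\mathbf v,\mathsf j;\mathsf i\mid\mathbf u)=I(\mathsf j;\mathsf i\mid\mathbf u,\mathbf v)=\mathbb E\,\mathrm{av}[W\ln W].$$
The chain rule completes the proof. □

We can now assemble a generator for the whole string.

**Theorem 13** *Let $B\ge1$. From $(RBS)^{O(1)}$ data points one can build an honest generator for $\{1,\dots,n\}$ with the following property. For each fixed $g$ with $\mathrm{osc}(g)\le B$, it runs in time $d\,e^{O(\Gamma)}(BS)^{O(D)}$, and with probability at least $1-\delta$ over the data it has slack $\epsilon$ on $g$.*

**Proof:** Put $\eta=\epsilon/(8n)$, $\bar B=B+1$ and $s=\lceil4\bar B^2n\ln d/\eta^2\rceil$. For each internal node let $N_J$ be the least positive integer with
$$2(\bar B+3+2\ln N_J)(R_J/N_J)^{1/4}\le\eta .\tag{4}$$
Then $N_J\le(R_JBS)^{O(1)}$. Each internal node has its own independent table with $m$ rows, where $m$ is chosen below.

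*Construction.* At a leaf, draw $X$ with probability proportional to $e^{g(X)}$, and let $h$ be the entropy of this law. The generator is honest. It has slack 0, because this law maximises $\mathbb E[g]+H$.

At an internal node $J$, write $N=N_J$. Let $W(\mathbf u,\mathbf v)\in\mathcal W$ be the output of a fixed deterministic solver that attains $\Phi_g(\mathbf u,\mathbf v)$ to within $\eta/N$, and put
$$G(\mathbf u,\mathbf v)=N\,\Psi_g\big(W(\mathbf u,\mathbf v);\mathbf u,\mathbf v\big).$$
Run Replace on $G$, with $N$ copies of $J'$ followed by $N$ copies of $J''$. Choose $(\mathsf i,\mathsf j)$ as in Lemma 12 and return
$$X=(u_{\mathsf i},v_{\mathsf j}),\qquad h=\frac1N\sum_{i=1}^{2N}h_i-\mathrm{av}[W\ln W].$$
By (1) and the chain rule, $\sum_i\mathbb Eh_i\le H(\mathbf u,\mathbf v)$. Lemma 12 then shows that the generator is honest.

*Oscillation.* Changing one string alters a single row or column of the matrix $g(u_i,v_j)$. That row or column has total weight $1/N$ under every $W\in\mathcal W$. So $N\Phi_g$ changes by at most $\mathrm{osc}(g)$, and $G$ by at most $\mathrm{osc}(g)+\eta$. The functions passed to depth $t$ therefore have oscillation at most $B+t\eta\le\bar B$.

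*Slack.* Let $N_*=\max_JN_J$, $C=2N_*d^{2nN_*}m^s$ and $\beta=e^{-m\eta^2/(2\bar B^2)}$. We prove the following by induction from the leaves. At a node $J$ of depth $t$, for each fixed $g$ with $\mathrm{osc}(g)\le B+t\eta$, the generator has slack $\alpha_J=8\eta(|J|-1)$ except with probability $(2C)^{D-t}\beta$.

Lemma 10 applies at $J$ with failure probability at most
$$C\big((2C)^{D-t-1}\beta+\beta\big)\le(2C)^{D-t}\beta .$$
It gives
$$\mathbb E[g(X)+h]=\frac1N\mathbb E\Big[G+\sum_ih_i\Big]\ \ge\ \frac{\bar G}N+H(p_{J'})+H(p_{J''})-\alpha_{J'}-\alpha_{J''}-6\eta .$$
By Lemma 11, (4) and the accuracy of the solver,
$$\bar G/N\ge\mathbb E_{p_J}[g]-I_{p_J}-2\eta .$$
Since $H(p_{J'})+H(p_{J''})-I_{p_J}=H(p_J)$, the slack is $\alpha_{J'}+\alpha_{J''}+8\eta=\alpha_J$.

At the root the slack is below $\epsilon$. The failure probability is at most $\delta$ once
$$\frac{m\eta^2}{2\bar B^2}\ge D\big(\ln(4N_*)+2nN_*\ln d+s\ln m\big)+\ln\frac1\delta .$$
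This holds for some $m=(RBS)^{O(1)}$. The tables use at most $2nN_*m$ data points.

*Time.* Let $T_J$ bound the running time at $J$, counting an evaluation of $g$ as one step. The node makes $2N_J$ calls to its children. Each evaluation requested by a child requires $s$ matching problems of size $N_J$. Hence
$$T_J\le(R_JBS)^{O(1)}\max(T_{J'},T_{J''}).$$
A leaf takes time $O(d)$, and multiplying along a branch gives the stated bound. □

One more application of Replace gives the main result.

**Theorem 14** *There is a learner that, for every source and every touchstone class, returns a faithful $\epsilon$-approximation with probability at least $1-\delta$. It uses*
$$m_f=O\Big(\frac{n\ln d+\ln(1/\delta)}{\epsilon^2}\Big)\ \text{tasks}\qquad\text{and}\qquad m_x=(RS)^{O(1)}\ \text{data points}.$$
*Training, and each draw from $\hat p$, take time $d\,e^{O(\Gamma)}S^{O(D)}$.*

**Proof:** Draw tasks $f_1,\dots,f_{m_f}$ and write $\Delta(q)=\max_j|\mathbb E_q[f_j]-\mathbb E_p[f_j]|$. We first follow [15] to pass from the sampled tasks to the class.

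The maps $f\mapsto\mathbb E_q[f]$, as $q$ ranges over all distributions, form the convex hull of $d^n$ maps. By Massart's lemma and the contraction lemma [14], the losses $f\mapsto|\mathbb E_q[f]-\mathbb E_p[f]|$ have Rademacher complexity at most $\sqrt{8n\ln d/m_f}$, in the normalisation of [15]. Theorem 8 of [15] then shows that, with probability at least $1-\delta/4$, every $q$ satisfies
$$\mathrm{err}(q)\le\Delta(q)+\sqrt{\frac{8n\ln d}{m_f}}+3\sqrt{\frac{\ln(8/\delta)}{2m_f}} .\tag{5}$$
Choose $m_f$ so that the last two terms total at most $\epsilon/2$.

Put $\Lambda=2(n\ln d+1)/\epsilon$, $\tau=\epsilon/(6\Lambda)$ and $k=\lceil\ln(2m_f)/(2\tau^2)\rceil$. Using separate data, compute estimates $e_j$ that are all within $\tau$ of $\mathbb E_p[f_j]$ with probability at least $1-\delta/4$. For whole strings $y_1,\dots,y_k$ define
$$G(y_1,\dots,y_k)=-k\Lambda\max_j\Big|\frac1k\sum_{i=1}^kf_j(y_i)-e_j\Big| .$$
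Changing one argument changes $G$ by at most $\Lambda$. The sampler runs Replace on $G$ and outputs one of the $y_i$, chosen uniformly.

In Lemma 10 take $B=\Lambda$, $\eta=\epsilon/12$ and the least admissible $s$. Take $m=S^{O(1)}$ large enough that $Ce^{-m\eta^2/(2\Lambda^2)}\le\delta/4$. Use the generator of Theorem 13 with slack $\epsilon/4$ and failure probability $\delta/(4C)$. Since $\ln C=S^{O(1)}$, the resource bounds are as stated. With total failure probability at most $\delta$, inequality (5) holds, the $e_j$ are accurate, and
$$\frac1k\mathbb E\Big[G+\sum_ih_i\Big]\ge\frac{\bar G}k+H(p)-\frac\epsilon2 .$$

We bound the three unknown terms. Theorem 8 gives $\bar G/k\ge-2\Lambda\tau$. Jensen's inequality gives $\mathbb E[G]/k\le-\Lambda(\Delta(\hat p)-\tau)$. By (1) and concavity of entropy, $\frac1k\sum_i\mathbb Eh_i\le\frac1k\sum_iH(y_i)\le H(\hat p)$. As $3\Lambda\tau=\epsilon/2$, we obtain
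$$H(\hat p)-\Lambda\Delta(\hat p)\ \ge\ H(p)-\epsilon .$$
This proves the entropy bound. Since $H(\hat p)\le n\ln d$, it also gives $\Delta(\hat p)\le\epsilon/2$, and (5) finishes the proof. □

Three consequences deserve mention.

- The sampler competes with every Gibbs distribution $q_\lambda\propto\exp\sum_j\lambda_jf_j$ of the sampled tasks. Expanding both divergences gives
$$\mathrm{KL}(\hat p\|q_\lambda)\le\mathrm{KL}(p\|q_\lambda)+\epsilon(1+\|\lambda\|_1).$$
- The entropy can be certified. Honesty does not depend on the assumed bounds $R_J$, and $-n\ln N_*\le h\le n\ln d$. Averaging $h$ over polynomially many runs therefore gives a valid lower confidence bound on the entropy of the output.
- For $q=e^g/Z$, Theorem 13 places $\mathbb E[g(X)+h]$ between $\ln Z-\mathrm{KL}(p\|q)-\epsilon$ and $\ln Z$. Data from a Gibbs distribution thus yield its partition function, without annealing.

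## 4 Density Estimation in Exponential Families

We now suppose that the tasks describe the source completely, and that the information bound holds between each prefix and the rest of the string. In this case the matching recovers the true dependence, and no recursion is needed.

**Theorem 15** *Let $f_1,\dots,f_M$ be tasks given as black boxes, and let $p\propto\exp\sum_j\lambda^*_jf_j$ for an unknown $\lambda^*$ with $\|\lambda^*\|_1\le B$. Suppose that for every $t$ the pair $(x_{\le t},x_{>t})$ has information at most $\ln R$ under $p$. In time polynomial in $R,B,M,n,d$ and $1/\epsilon$, one can learn from samples a distribution $\hat p$ with*
$$\mathbb E\|\hat p-p\|_1\le\epsilon,$$
*where the expectation is over the data. The distribution $\hat p$ can be evaluated and sampled in polynomial time.*

**Proof:** Fix a cut $t\in\{0,\dots,n-1\}$ and regard $p$ as a distribution $\mu$ on pairs. We use the notation of Lemma 11. Write $g_\lambda=\sum_j\lambda_jf_j$, and let $W^\lambda$ be the maximiser in $\Phi_{g_\lambda}$. By Pinsker's inequality $\Psi$ is strongly concave, so the maximiser is unique and
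$$\Phi_{g_\lambda}-\Psi_{g_\lambda}(W)\ge\tfrac12\big(\mathrm{av}|W-W^\lambda|\big)^2\qquad\text{for all }W\in\mathcal W.\tag{6}$$

*Fitting.* Consider the convex function
$$\mathcal L(\lambda)=\mathbb E\,\Phi_{g_\lambda}(\mathbf U,\mathbf V)-\mathbb E_p[g_\lambda]+I_\mu .$$
We claim that $\mathcal L(\lambda^*)\le0$. With $Z$ the normalising constant,
$$g_{\lambda^*}(u,v)=\ln K(u,v)+\ln\mu'(u)+\ln\mu''(v)+\ln Z .$$
Every $W\in\mathcal W$ satisfies $\mathrm{av}[W\ln(K/W)]\le\mathrm{av}K-1$, and the right side has mean zero. Hence
$$\mathbb E\,\Phi_{g_{\lambda^*}}\le\ln Z-H(\mu')-H(\mu'')=\mathbb E_p[g_{\lambda^*}]-I_\mu,$$
which proves the claim.

Given fresh $\mathbf U$, $\mathbf V$ and $X\sim p$, the vector with coordinates $\mathrm{av}[W^\lambda f_j]-f_j(X)$ is an unbiased subgradient of $\mathcal L$. Its norm is at most $\sqrt M$. Run $T$ steps of projected stochastic gradient descent from the origin over the set $\|\lambda\|_1\le B$. The standard bound [14] shows that the averaged iterate $\hat\lambda$ has
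$$\mathbb E\mathcal L(\hat\lambda)\le B\sqrt{M/T}.$$
Now apply (6) with $W=W^0$ on new independent lists. Lemma 11 and Jensen's inequality give
$$\mathbb E\,\mathrm{av}|W^{\hat\lambda}-K|\le2\rho+\Big(2B\sqrt{M/T}+2(B+3+2\ln N)\rho\Big)^{1/2}=:\gamma .\tag{7}$$

*Prediction.* Store fresh $U_2,\dots,U_N$ and $V_1,\dots,V_N$. Given a prefix $u$ of length $t$, compute $W^{\hat\lambda}$ with $U_1=u$, and set
$$\hat p(\sigma\mid u)=\frac1N\sum_{j=1}^NW^{\hat\lambda}_{1j}\,1[V_j\text{ begins with }\sigma].$$
This is a probability vector, because the first row has average 1.

When $u\sim\mu'$ the rows are exchangeable. So by (7), substituting $K_{1j}$ for $W^{\hat\lambda}_{1j}$ changes this vector by at most $\gamma$ in expected $L_1$ norm. After the substitution, its mean given $u$ is exactly $p(\cdot\mid u)$. By (3), the part $K-K'$ contributes at most $\rho$ to the expected deviation from this mean. By (3) and Cauchy–Schwarz over $\sigma$, the part $K'$ contributes at most $\sqrt d\,\rho/2$.

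Do this at every cut and let $\hat p$ be the product of the conditionals. Exchanging the conditionals one at a time gives
$$\mathbb E\|\hat p-p\|_1\le\sum_{t=0}^{n-1}\mathbb E\,\mathbb E_{x\sim p}\big\|\hat p(\cdot\mid x_{\le t})-p(\cdot\mid x_{\le t})\big\|_1\le n\big(\gamma+2\sqrt d\,\rho\big).$$
Polynomial $N$ and $T$ make this at most $\epsilon/2$.

It remains to allow for inexact maximisers. By (6), solving to accuracy $\theta$ changes each gradient coordinate by at most $\sqrt{2\theta}$, which adds at most $2B\sqrt{2\theta}$ to the bound on $\mathbb E\mathcal L(\hat\lambda)$. It changes each conditional by at most $N\sqrt{2\theta}$. An inverse polynomial $\theta$ therefore suffices. □

## 5 Lower Bound

The factor $e^{O(\Gamma)}$ in Theorem 14 might appear to be an artefact of nesting one search inside another. We show that it is necessary. The *cost* of a learner is the number of its data points plus the number of task evaluations made in training and in one draw. All other computation is free.

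**Theorem 16** *Let $\Sigma=\{0,1\}$, and let $J_0\subset J_1\subset\dots\subset J_t$ be a node of any hierarchy together with its ancestors. Choose integers $0\le b_i\le|J_i\setminus J_{i-1}|$ whose sum $b$ satisfies $5\le b\le|J_0|/5$. For every learner of cost less than $2^{b-4}$ there are a source $p$ and a touchstone class with one task such that:*

1. *the information is $b_i\ln2$ at $J_i$ for $i\ge1$, and zero at all other nodes, so that one may take $e^\Gamma=2^b$;*
2. *with probability at least $1/2$, either $\mathrm{err}(\hat p)>1/8$ or $H(\hat p)\le H(p)-b\ln2$.*

**Proof:** Inside $J_0$ reserve $4b$ bits for a string $z$ and $b$ bits for a string $a$. Form a third string $c$ by taking $b_i$ bits from each $J_i\setminus J_{i-1}$. For $\phi:\{0,1\}^{4b}\to\{0,1\}^b$, let
$$f(x)=1[a\oplus c=\phi(z)],$$
and let $p$ be uniform on the strings that $f$ accepts. Then $\mathbb E_p[f]=1$ and $H(p)=(n-b)\ln2$.

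The marginals on $J_0$ and on each $J_i\setminus J_{i-1}$ are uniform. The marginal on $J_i$ is uniform subject to the $b_1+\dots+b_i$ equations whose bits it contains. So $K=2^{b_i}$ on the support at $J_i$, and $K=1$ at all other nodes. This proves the first statement.

Choose $\phi$ uniformly at random. Call a string *new* if its part $z$ does not occur in the data. Run the learner and one draw with a modified task, which agrees with $f$ except that it rejects all new strings. Given the data, this run is independent of the values of $\phi$ at unseen arguments. Each new string that it queries or outputs is therefore accepted by $f$ with probability $2^{-b}$.

There are at most $2^{b-4}$ such strings. If $f$ accepts none of them, the real run is identical to the modified one. Hence the real output is new and accepted with probability at most $1/16$. Fix a $\phi$ for which this bound holds. By Markov's inequality, with probability at least $1/2$ the trained $\hat p$ gives mass at most $1/8$ to new accepted strings.

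Suppose that this happens and that $\mathrm{err}(\hat p)\le1/8$. Then $\hat p$ gives mass at least $3/4$ to accepted strings that are not new. There are at most $2^b\cdot2^{n-5b}=2^{n-4b}$ of these, so
$$H(\hat p)\le\big(1+n-\tfrac34\cdot4b\big)\ln2\le H(p)-b\ln2 .\qquad\square$$

Take the balanced hierarchy with $n=2^D$ and $R_J=n$ at every node. For large $n$ we may choose $t=\lfloor D/2\rfloor$ and $b_i=D$, so the cost is at least $n^{\lfloor D/2\rfloor}/16$. Together with Theorem 14, this shows that faithful approximation for this class, with $\epsilon=\delta=1/8$, has complexity $n^{\Theta(\log n)}$.

## 6 Conclusions

The analysis of [15] shows that few tasks need to be fitted. We have given an algorithm that fits them while keeping the entropy of the source, with no assumption on the form of either the tasks or the source. Its exponent is optimal up to a constant factor and an additive term $O(D\log S)$. Tasks that act on a whole data set, such as training and scoring a level set estimator, are covered too. One applies Theorem 14 to several independent copies of the source, joined at nodes of zero information.

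The results have limits. The polynomials are of high degree, and we report no experiments. Theorem 14 returns a sampler rather than a formula for the density. The hierarchy must be supplied, and the lower bound concerns tasks given as black boxes.

Two questions remain open. The first is whether the factor $S^{O(D)}$ can be made polynomial when the information at every split is constant. The second is whether faithful approximation is possible in polynomial time under the prefix condition of Theorem 15, when the source lies outside the exponential family.
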